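# Sidney Decompositions, Broken Chains and Single Machine Scheduling with Random Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the problem $1|prec|\sum_j w_jC_j$ on the random precedence graphs commonly used to test algorithms for it: the $n$ jobs are numbered at random, and each forward arc is present independently with probability $\pi$. Processing times and weights are arbitrary, but are fixed before the graph is drawn. We show that the reduced Sidney decomposition has exactly the same distribution as for a random system of parallel chains. Once ties between ratios are broken, the partition into blocks follows a product formula that does not depend on the job data. Blocks of linear size then appear at the threshold $\pi=(\ln n)/n$, and far above it the largest block holds on average about 62.4% of the jobs. For every fixed $d$ and $\pi\le d/n$, the problem is solved to optimality in polynomial time with probability at least $1-1/n$. We also give a polynomial-time algorithm whose expected cost exceeds a simple lower bound by at most $\frac32p_{\max}w_{\max}n^{3/2}$, at every density. For data in a fixed positive range this is a relative gap of $O(n^{-1/2})$, and even the worst schedule consistent with a finest Sidney decomposition has expected relative gap $O(1/\log n)$.

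*Subject classifications:* Production/scheduling, sequencing: single machine, precedence constraints. Analysis of algorithms: probabilistic analysis. Networks/graphs: random graph orders.

## 1 Introduction

In the problem $1|prec|\sum_j w_jC_j$, a set $N$ of $n$ jobs must be sequenced on one machine, in an order compatible with an acyclic digraph. Job $j$ has processing time $p_j>0$ and weight $w_j\ge0$. The cost of a schedule is the weighted sum of its completion times.

The problem is NP-hard (Lawler 1978). Hall et al. (1997) gave a 2-approximation algorithm. Chekuri and Motwani (1999) and Margot, Queyranne and Wang (2003) showed that every schedule consistent with the decomposition of Sidney (1975) attains this factor; see also Correa and Schulz (2005). Under a variant of the Unique Games Conjecture, no smaller constant is possible (Bansal and Khot 2009).

Computational experience is much more favorable. Margot, Queyranne and Wang (2003), hereafter MQW, used the generator of Potts (1985), which selects each forward arc with probability $\pi$. They found gaps near 1% between their schedules and a linear programming bound, over a wide range of densities. The gaps appeared to shrink on the largest instances, and a bound read directly from the decomposition was almost as good. Yet the largest piece of the decomposition typically kept some 60% of the jobs. Our purpose is to give a theory of these instances, valid at all densities.

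In Section 3 we determine the distribution of the Sidney decomposition exactly. For arbitrary job data, assigned to the nodes at random, it is the same as for a *broken chain*: a single chain whose $i$-th link is kept with probability $1-(1-\pi)^i$. In the absence of ties, for example, an instance is indecomposable with probability exactly
$$\frac1n\prod_{i=1}^{n-1}\bigl(1-(1-\pi)^i\bigr),$$
whatever its processing times and weights. We deduce that the problem can be solved to optimality in polynomial time, with high probability, for every fixed average degree. We also locate the threshold for large blocks, with ties broken by perturbation. Far above it, the mean share of the largest block tends to the Golomb–Dickman constant $0.6243\ldots$

Above the threshold, decomposition alone does not solve the problem. In Section 4 we give an algorithm that also orders the jobs inside each block. We bound its cost on every instance, and show that this bound has the same mean for the random graph as for the broken chain. For data in a fixed positive range, this gives an expected relative gap of $O(n^{-1/2})$, uniformly in $\pi$. Section 5 treats arbitrary schedules consistent with a finest decomposition, shows that the exponent $1/2$ is best possible for our lower bound, and gives the limiting optimal value of sparse instances. Section 6 compares the theory with the experiments of MQW.

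The closest earlier probabilistic analysis is that of Schulz and Uhan (2011). They consider bipartite instances with 0–1 data, and show that for almost all of them every feasible schedule is nearly optimal. We know of no earlier analysis of Potts's instances across all densities. The underlying graphs are those of Barak and Erdős (1984), surveyed by Foss et al. (2024).

Several of our ingredients are classical. For $\pi=1$ the blocks are the faces of the concave majorant of a random walk, and our product formula reduces to the theorem of Sparre Andersen (1954) and Spitzer (1956); see Abramson et al. (2011). The induction in Theorem 3.2 follows the pattern of the Harder–Narasimhan recursion (see Reineke 2003). The distribution we obtain is known in other settings. It is formally the case $t=0$ of a measure of Diaconis and Ram (2012), and it describes the cycles of an ideal Bose gas in a one-dimensional harmonic trap. Our threshold corresponds to the condensation of that gas (see Chatterjee and Diaconis 2014). The new points are that this distribution governs random precedence graphs, and the scheduling results that follow.

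## 2 Basic notations and definitions

We write $p(S)=\sum_{j\in S}p_j$, and similarly for other vectors. Let $\rho(S)=w(S)/p(S)$, $f_\lambda(S)=w(S)-\lambda p(S)$, and $\Lambda=p_{\max}w_{\max}$. The cost of a schedule $\sigma$ is $z(\sigma)$, and the optimal cost is $z^*$.

A set $I\subseteq S$ is *initial in* $S$ if no arc goes from $S\setminus I$ to $I$; then $S\setminus I$ is *terminal in* $S$. An ordered partition, possibly with empty parts, is *feasible* if no arc goes from a later part to an earlier one. A nonempty set $S$ is *semistiff* if $\rho(I)\le\rho(S)$ for every nonempty proper subset $I$ initial in $S$. It is *stiff* if all these inequalities are strict.

A *Sidney decomposition* is a feasible ordered partition $(J_1,\dots,J_k)$ of $N$ into semistiff *blocks* with nonincreasing ratios. We use the following known facts.

- Concatenating optimal schedules of the blocks gives an optimal schedule (Sidney 1975).
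- Exactly one Sidney decomposition, the *reduced* one, has strictly decreasing ratios. It is obtained from any other by merging blocks of equal ratio (MQW, Theorem 3.9).
- There is a *finest* Sidney decomposition, unique up to the order of its blocks. It and the reduced one can be computed in polynomial time (MQW, Corollary 3.12 and Theorem 3.13).

Let $\theta_j$ be the ratio of the block containing $j$, and let $Y_j=w_j-\theta_jp_j$. Since blocks are semistiff,
$$Y(J)\le0\quad\text{if $J$ meets each block in a set initial in that block,}\tag{1}$$
with equality if $J$ is a union of blocks. For $\lambda\ge0$ put $I(\lambda)=\{j:\theta_j>\lambda\}$.

Given $\lambda$, call a set *high* if every nonempty set terminal in it has $f_\lambda>0$. Call it *low* if every set initial in it has $f_\lambda\le0$. The empty set is both high and low.

**Lemma 2.1** *The set $I(\lambda)$ is the only initial set that is high and has a low complement. It is the smallest maximizer of $f_\lambda$ among initial sets.*

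**Proof:** If a set has a feasible partition into high parts, then it is high, and the same holds for low. A block is high if its ratio exceeds $\lambda$, and low otherwise. So $I(\lambda)$ has the stated property. If $I$ has this property and $J$ is initial, then
$$f_\lambda(J)=f_\lambda(I)-f_\lambda(I\setminus J)+f_\lambda(J\setminus I)\le f_\lambda(I),$$
with strict inequality unless $I\subseteq J$. □

Our lower bound is the one called $WP$ by MQW:
$$WP=\sum_{i=1}^k w(J_i)\Bigl(\sum_{h<i}p(J_h)+\tfrac12p(J_i)\Bigr)=\frac12\sum_{i,j\in N}p_ip_j\min\{\theta_i,\theta_j\}=\frac12\int_0^\infty p(I(\lambda))^2\,d\lambda.\tag{2}$$
To see that it is a lower bound, let $C\ge0$ be nondecreasing along arcs and satisfy $\sum_{j\in S}p_jC_j\ge p(S)^2/2$ for all $S$. The sets $\{j:C_j>x\}$ are terminal, so (1) gives $\sum_jY_jC_j\ge0$. Also $\sum_j\theta_jp_jC_j=\int_0^\infty\sum_{j\in I(\lambda)}p_jC_j\,d\lambda\ge WP$. Hence the value of the linear relaxation of MQW lies between $WP$ and $z^*$, and our upper bounds on gaps apply to it as well.

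Let $M=\sum_i\max\{f_{\rho(N)}(J_i),0\}$, which is the maximum of $f_{\rho(N)}$ over initial sets. Consider the polygon through the points $(p(S),f_{\rho(N)}(S))$, for $S=J_1\cup\dots\cup J_i$ and $i=0,\dots,k$. It is concave, vanishes at both ends and has height $M$. The area under it is $w(N)p(N)/2-WP$. Therefore
$$\tfrac12p(N)M\le\tfrac12w(N)p(N)-WP\le p(N)M.\tag{3}$$

**Ties.** The data $(p,w)$ are *generic* if disjoint nonempty sets always have different ratios. The Sidney decomposition is then unique, and semistiff sets are stiff.

For arbitrary data, fix a vector $\eta>0$, independent of the graph, such that $(p,\eta)$ is generic. For small $\varepsilon>0$ the data $(p,w+\varepsilon\eta)$ are generic, and their decomposition does not depend on $\varepsilon$. Let $\mathcal B$ be its set of blocks. Letting $\varepsilon\to0$ shows that these blocks also form a Sidney decomposition for $(p,w)$. Thus the finest decomposition refines $\mathcal B$, and equals it for generic data.

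**Random instances.** Fix the data and a density $0<\pi\le1$. Put $q=1-\pi$, with the convention $0^0=1$. Number the jobs $v_1,\dots,v_n$ uniformly at random, and choose arcs independently in one of two ways.

- In the *random graph* $G$, each arc $v_iv_j$ with $i<j$ is present with probability $\pi$.
- In the *broken chain* $H$, the arc $v_iv_{i+1}$, called *link* $i$, is present with probability $1-q^i$. There are no other arcs.

The components of $H$ are called its *chains*. When the pairs $(p_j,w_j)$ are independent and identically distributed, the random numbering has no effect, and $G$ is Potts's model.

## 3 The Distribution of the Sidney Decomposition

The graphs $G$ and $H$ look very different. We show that they obey the same product rule, and that this rule determines the distribution of the decomposition.

### 3.1 A Product Rule

Let $u_m=\prod_{i=1}^m(1-q^i)$ and $\gamma_m=m!/u_m$, with $u_0=\gamma_0=1$.

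Fix an ordered partition $(S_1,\dots,S_k)$ of $N$, with $n_i=|S_i|$. For each $i$, let $\mathcal E_i$ be an event that depends only on the relative numbering of the jobs of $S_i$ and on the arcs between them. Let $e_i$ be its probability when the model under consideration is run on the job set $S_i$ alone. Let $\mathcal E$ be the event that the partition is feasible and all the $\mathcal E_i$ occur.

**Lemma 3.1** *In each of the models $G$ and $H$,*
$$\mathbb P(\mathcal E)=\frac1{\gamma_n}\prod_{i=1}^k\gamma_{n_i}e_i,\tag{4}$$
*and, for $h=1,\dots,k$,*
$$\mathbb P(\mathcal E,\ v_n\in S_h)=\frac{(1-q^{n_h})\,q^{n_{h+1}+\dots+n_k}}{1-q^n}\cdot\frac1{\gamma_n}\prod_{i=1}^k\gamma_{n_i}e_i.\tag{5}$$

**Proof:** Summing (5) over $h$ gives (4). So it suffices to prove (5), and we may assume $n_h\ge1$.

CASE 1: the random graph. A numbering is specified by the relative numberings of the parts, together with the word $x$ in which $x_t=i$ if $v_t\in S_i$. These are independent and uniform. Given $x$, the partition is feasible with probability $q^{\operatorname{inv}(x)}$, where $\operatorname{inv}(x)$ counts the pairs $s<t$ with $x_s>x_t$. Feasibility and the events $\mathcal E_i$ are independent given $x$. So the left side of (5) equals
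$$\frac{\prod_in_i!}{n!}\ \prod_ie_i\sum_{x:\,x_n=h}q^{\operatorname{inv}(x)}.$$
MacMahon's identity (Stanley 2012, Proposition 1.7.1) says that the sum of $q^{\operatorname{inv}(x)}$ over all words with these letter counts is $u_n/\prod_iu_{n_i}$. A last letter $h$ takes part in $n_{h+1}+\dots+n_k$ inversions. Applying the identity to the first $n-1$ letters gives (5).

CASE 2: the broken chain. A *layout* of a set of $m$ jobs distributes them into ordered lists $T_0,T_1,\dots$, which may be empty. Jobs in $T_l$ have *level* $l$, and the *energy* of the layout is the sum of the levels of all jobs. Reading the lists from the highest level down to level 0 gives a numbering. Joining consecutive jobs in each list gives a graph.

Give each layout the weight $q^{\text{energy}}/\gamma_m$. Let $\xi_i$ be the level of $v_i$ minus that of $v_{i+1}$ for $i<m$, and let $\xi_m$ be the level of $v_m$. The energy is $\sum_ii\xi_i$, so the weight is
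$$\frac1{m!}\prod_{i=1}^m(1-q^i)q^{i\xi_i}.$$
This is a probability distribution, under which the numbering is uniform and the $\xi_i$ are independent geometric variables. Link $i$ is present exactly when $\xi_i=0$, so the graph is the broken chain. Moreover, the event $T_0\ne\emptyset$ is the event $\xi_m=0$. It has probability $1-q^m$ and is independent of the numbering and the arcs.

Hence $(1-q^n)$ times the left side of (5) is the probability that $\mathcal E$ occurs, $v_n\in S_h$ and $T_0\ne\emptyset$. The partition is feasible exactly when every list consists of jobs of $S_1$, followed by jobs of $S_2$, and so on. Such layouts of $N$ correspond bijectively to $k$-tuples of layouts of $S_1,\dots,S_k$. Energies add, and the layout of $S_i$ gives the numbering and arcs induced on $S_i$.

The conditions $v_n\in S_h$ and $T_0\neq\emptyset$ say that level 0 is nonempty for $S_h$ and empty for every $S_i$ with $i>h$. The sum of $q^{\text{energy}}$ over the admissible layouts of $S_i$ is therefore $\gamma_{n_i}e_i$ for $i<h$, it is $(1-q^{n_h})\gamma_{n_h}e_h$ for $i=h$, and it is $q^{n_i}\gamma_{n_i}e_i$ for $i>h$. Multiplying these sums and dividing by $\gamma_n$ gives (5). □

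### 3.2 Equivalence with the Broken Chain

**Theorem 3.2** *For all data $(p,w)$ and all $0<\pi\le1$, the reduced Sidney decompositions of $G$ and $H$ have the same distribution.*

**Proof:** In either model, let $s(S)$ be the probability that $S$ is semistiff when the model is run on $S$. Let $(R_1,\dots,R_k)$ be an ordered partition of $N$ into nonempty sets with strictly decreasing ratios. It is the reduced decomposition exactly when it is feasible and its parts are semistiff. By (4), this has probability
$$\frac1{\gamma_n}\prod_{i=1}^k\gamma_{|R_i|}\,s(R_i).\tag{6}$$
These probabilities sum to 1. The term with $k=1$ is $s(N)$, and all other terms involve only proper subsets of $N$. By induction on the number of jobs, $s$ is the same in both models. Hence so is (6). □

**Corollary 3.3** *For all data, and every partition $\{B_1,\dots,B_k\}$ of $N$ into nonempty sets of sizes $m_1,\dots,m_k$, in both models*
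$$\mathbb P\bigl(\mathcal B=\{B_1,\dots,B_k\}\bigr)=\frac{u_n}{n!}\prod_{i=1}^k\frac{(m_i-1)!}{1-q^{m_i}}.\tag{7}$$

**Proof:** By the definition of $\mathcal B$, we may assume that the data are generic. We compute $s(S)$ in the broken chain, with $m=|S|$. A disconnected instance is not stiff, and $H$ is connected with probability $u_{m-1}$.

A chain is stiff exactly when $f_{\rho(S)}$ is negative on all its nonempty proper prefixes. By genericity, the values of $f_{\rho(S)}$ on the prefixes of lengths $0,\dots,m-1$ are distinct. So exactly one of the $m$ cyclic shifts of the chain is stiff, namely the one that starts after the maximizing prefix. Thus $s(S)=u_{m-1}/m$. The sets $B_i$ have exactly one ordering by decreasing ratio, and (6) gives (7). □

Summing (7) over the partitions of the remaining jobs, we find that given disjoint sets $B_1,\dots,B_r$, of total size $m$, are all blocks with probability
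$$\frac{\gamma_{n-m}}{\gamma_n}\prod_{i=1}^r\frac{(m_i-1)!}{1-q^{m_i}}.\tag{8}$$

For $\pi=1$, formula (7) is the distribution of the cycles of a uniform random permutation. The blocks of $H$ are the blocks of its chains, each of which is in uniformly random order. So the block sizes of $G$ can be sampled as follows: *draw the broken chain, and split each chain into the cycles of an independent uniform permutation.*

### 3.3 Exact Solution of Sparse Instances

Let $\ell_1,\ell_2,\dots$ be the numbers of jobs in the chains of $H$.

**Lemma 3.4** *If $\pi<1$, then $\mathbb P(\max_i\ell_i>m)\le n\exp(-mq^n)$ for every integer $m\ge1$, and $\mathbb E\sum_i\ell_i^2\le2nq^{-n}$.*

**Proof:** Jobs $v_t$ and $v_{t+m}$ lie in the same chain with probability at most $(1-q^n)^m$. A union bound over $t$ gives the first claim. Counting ordered pairs of jobs gives $\mathbb E\sum_i\ell_i^2\le n+2n\sum_{m\ge1}(1-q^n)^m\le2nq^{-n}$. □

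**Theorem 3.5** *Fix $d>0$, and let $n>d$ and $\pi\le d/n$. For all data, with probability at least $1-1/n$, every block of the finest Sidney decomposition of $G$ has at most $(2e^d+o(1))\ln n$ jobs. In that event an optimal schedule is found with $n^{O(e^d)}$ arithmetic operations.*

**Proof:** Apply Lemma 3.4 with $m=\lceil2q^{-n}\ln n\rceil$, noting that $q^{-n}\le e^d+o(1)$. By Corollary 3.3 the resulting bound holds for the partition $\mathcal B$ of $G$, and hence for the finest decomposition. Dynamic programming over subsets solves a block of $m$ jobs in $O(m^22^m)$ operations. □

For $\pi=d/n$ with $d>1$, the graph has a connected component of linear size with high probability. So the theorem is not explained by splitting the graph into components.

### 3.4 The Threshold for Large Blocks

Recall that the decreasing cycle lengths of a uniform permutation of $m$ elements, divided by $m$, converge in distribution to the Poisson–Dirichlet sequence $(V_1,V_2,\dots)$ with parameter 1 (see Arratia, Barbour and Tavaré 2003). The mean of $V_1$ is the Golomb–Dickman constant $0.6243\ldots$ (Shepp and Lloyd 1966).

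**Theorem 3.6** *Let $L_1\ge L_2\ge\cdots$ be the block sizes of the partition $\mathcal B$ of $G$, for arbitrary data. Suppose that $\pi n/\ln n\to c\in[0,\infty]$.*

*(i). If $c\le1$, then $\ln L_1/\ln n\to c$ and $L_1/n\to0$ in probability.*

*(ii). If $c>1$, then $(L_1/n,L_2/n,\dots)$ converges in its finite-dimensional distributions to $(1-1/c)(V_1,V_2,\dots)$. In particular, $\mathbb EL_1/n\to(1-1/c)\cdot0.6243\ldots$*

**Proof:** We work with $H$. For finite $c$ and fixed $\alpha>0$ we have $q^{\alpha n}=n^{-\alpha c+o(1)}$.

Let $c\le1$. Lemma 3.4 gives $L_1\le n^{c+\varepsilon}$ with high probability, for each $\varepsilon>0$. For the lower bound, let $0<\varepsilon<c$ and $m=\lceil n^{c-\varepsilon}\rceil$. The last $m$ links are all present with probability at least $1-mq^{n-m}\to1$. The last chain has at most $1+\ln n$ blocks in expectation, so with high probability it has at most $\ln^2n$ blocks. Then $L_1\ge m/\ln^2n$.

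Now let $1\le c<\infty$, and fix $\alpha<1/c$ and $\alpha c<\delta<1$. Each link $i\le\alpha n$ is missing with probability at least $q^{\alpha n}$. As in Lemma 3.4, with high probability no $n^\delta$ consecutive links in this range are all present. For $c=1$, letting $\alpha\to1$ shows that all chains have $o(n)$ jobs. This completes (i).

If $1<c<\infty$ and $1/c<\alpha'<1$, then some link $i\ge\alpha'n$ is missing with probability at most $q^{\alpha'n}/\pi=n^{1-\alpha'c+o(1)}\to0$. If $c=\infty$, this probability is at most $ne^{-\pi\alpha'n}\to0$ for every $\alpha'>0$. In both cases the last chain has $(1-1/c)n+o(n)$ jobs, and the longest other chain has $o(n)$ jobs, in probability. Splitting the last chain into cycles gives (ii). □

## 4 An Algorithm for All Densities

We now order the jobs within the blocks. The algorithm takes as input an instance and a numbering $v_1,\dots,v_n$ in which all arcs point forward. Let $N_t=\{v_1,\dots,v_t\}$. Let $\theta^t$ and $I_t(\lambda)$ refer to the instance induced on $N_t$, with $I_0(\lambda)=\emptyset$.

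1. Let $\sigma_0$ be the empty sequence.
2. For $t=1,\dots,n$:

   2.1. Compute $\theta^t$ from a Sidney decomposition of $N_t$.

   2.2. Append $v_t$ to $\sigma_{t-1}$. Sort the result by nonincreasing $\theta^t$, keeping the current order in case of ties. Call the sorted sequence $\sigma_t$.
3. Return $\sigma_n$.

Since $\theta^t$ is nonincreasing along arcs, each $\sigma_t$ is feasible. The work consists of $n$ Sidney decompositions and $n$ sorts.

On $G$ we use the numbering that generated the graph. If that numbering is not supplied, it can be resampled: given $G$, it is a uniform linear extension, and one can be drawn in expected polynomial time (Huber 2006).

### 4.1 A Bound for Every Instance

Let $D_t(\lambda)=I_t(\lambda)\setminus I_{t-1}(\lambda)$. Given $\lambda$, call a nonempty set a *ladder set* if it is high and becomes low when its last-numbered job is removed. For a chain, this is the usual notion of a ladder step of a random walk.

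**Lemma 4.1** *We have $I_{t-1}(\lambda)\subseteq I_t(\lambda)$. Further, let $(A,D,R)$ be an ordered partition of $N_t$ with $D\ne\emptyset$. Then $I_{t-1}(\lambda)=A$ and $D_t(\lambda)=D$ if and only if the partition is feasible, $v_t\in D$, $A$ is high, $D$ is a ladder set, and $R$ is low.*

**Proof:** We omit $\lambda$. The set $I_{t-1}\setminus I_t$ is terminal in the high set $I_{t-1}$. If it were nonempty, the initial set $I_{t-1}\cup I_t$ would have a larger value of $f_\lambda$ than $I_t$. This proves the inclusion.

Suppose that the listed conditions hold. Then $A$ and $A\cup D$ are high, while $(D\setminus\{v_t\})\cup R$ and $R$ are low. Lemma 2.1 gives $I_{t-1}=A$ and $I_t=A\cup D$.

Conversely, suppose that $I_{t-1}=A$ and $I_t=A\cup D$. Both sets are initial in $N_t$, so the partition is feasible. By Lemma 2.1, $A$ is high and $R$ is low. If $v_t\in R$, then $R\setminus\{v_t\}$ is low, so $I_{t-1}=I_t$, a contradiction. Thus $v_t\in D$. The set $D$ is terminal in the high set $I_t$, so it is high. The set $D\setminus\{v_t\}$ is initial in the low set $N_{t-1}\setminus A$, so it is low. □

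Define
$$\Gamma=\frac12\sum_{t=1}^n\int_0^\infty p(D_t(\lambda))^2\,d\lambda.$$

**Theorem 4.2** *For every instance, $z(\sigma_n)\le WP+\Gamma$. Equality holds if the precedence graph is a chain.*

**Proof:** Consider a schedule $\sigma$ sorted by nonincreasing $\theta$, and let $P_j$ be the set of jobs before $j$. By (2), $\sum_j\theta_jp_jC_j=WP+\frac12\sum_j\theta_jp_j^2$. Since $Y(N)=0$, we also have $\sum_jY_jC_j=-\sum_jp_jY(P_j)$. Hence
$$z(\sigma)-WP=-\sum_jp_jY(P_j)+\frac12\sum_j\theta_jp_j^2.\tag{9}$$
We show that step $t$ increases this quantity by at most $\frac12\int p(D_t(\lambda))^2d\lambda$.

Let $\theta,Y$ refer to $N_{t-1}$, and $\theta',Y'$ to $N_t$. Set $\theta_{v_t}=0$. Let $P_j$ and $P'_j$ be the sets of jobs before $j$ in $(\sigma_{t-1},v_t)$ and in $\sigma_t$, respectively. Each $P_j$ is initial in $N_{t-1}$. As $Y(P_{v_t})=0$, the sums in (9) for $\sigma_{t-1}$ may be taken over $N_t$.

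By Lemma 4.1 we have $\theta\le\theta'$, and $j\in D_t(\lambda)$ exactly when $\theta_j\le\lambda<\theta'_j$. Let $\mu_{ij}$ be the length of the interval of values $\lambda$ for which both $i$ and $j$ lie in $D_t(\lambda)$. We claim that
$$Y(P_j)-Y'(P'_j)\le\sum_{i\in P_j}p_i\mu_{ij}\qquad\text{for all }j\in N_t.\tag{10}$$

Fix $j$, and put $P=P_j$, $r=\theta'_j$, $A=I_{t-1}(r)$ and $A'=I_t(r)$. Since $\theta_j\le r$ and $(\sigma_{t-1},v_t)$ is sorted by $\theta$, we have $A\subseteq P\cap A'$. So $P$ splits into the three sets $A$, $Q=(P\cap A')\setminus A$, and $P\setminus A'$. We bound $Y$ on each.

(I). The set $A$ is a union of blocks of $N_{t-1}$, so $Y(A)=0$.

(II). The set $P\cap A'$ is initial in $N_{t-1}$, where $A$ maximizes $f_r$. Hence $f_r(Q)\le0$, that is,
$$Y(Q)\le\sum_{i\in Q}p_i(r-\theta_i).$$

(III). Let $F=\{i:\theta'_i=r\}$. The sorting rule gives $P'_j=A'\cup(P\cap F)$, so $Y'(P'_j)=Y'(P\cap F)$. By (1), $Y'(P\setminus(A'\cup F))\le0$. Thus $Y'(P\setminus A')\le Y'(P'_j)$, that is,
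$$Y(P\setminus A')\le Y'(P'_j)+\sum_{i\in P\setminus A'}p_i(\theta'_i-\theta_i).$$

Every $i\in P$ has $\theta_i\ge\theta_j$. Therefore $\mu_{ij}=r-\theta_i$ for $i\in Q$, and $\mu_{ij}=\theta'_i-\theta_i$ for $i\in P\setminus A'$. Adding (I)–(III) proves (10).

Since $\mu_{jj}=\theta'_j-\theta_j$, the increase of (9) in step $t$ is at most
$$\sum_j\sum_{i\in P_j}p_ip_j\mu_{ij}+\frac12\sum_jp_j^2\mu_{jj}=\frac12\int_0^\infty p(D_t(\lambda))^2\,d\lambda.$$
Summing over $t$ proves the inequality.

Finally, $I_t(\lambda)$ is the disjoint union of $D_1(\lambda),\dots,D_t(\lambda)$. So (2) gives
$$WP+\Gamma=\sum_t\int_0^\infty p(D_t(\lambda))\,p(I_t(\lambda))\,d\lambda.$$
In a chain, $I_t(\lambda)=N_t$ whenever $D_t(\lambda)\neq\emptyset$, because $I_t(\lambda)$ then contains $v_t$. Also $\int p(I_t(\lambda))d\lambda=w(N_t)$, so $\int p(D_t(\lambda))d\lambda=w_{v_t}$. The right side is thus $\sum_tw_{v_t}p(N_t)$, the cost of the chain. □

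### 4.2 The Expected Gap

The quantity $\Gamma$ depends on more than the final decomposition, so Theorem 3.2 does not determine its mean. We use the finer rule (5).

**Proposition 4.3** *For all $t$ and $\lambda$, the set $D_t(\lambda)$ has the same distribution in $G$ and $H$. Consequently $\mathbb E\,\Gamma$ is the same in both models.*

**Proof:** Given the set $N_t$, the numbering and arcs induced on it follow the same model on that set. So we may assume $t=n$.

Let $a(S)$, $b(S)$ and $g(S)$ be the probabilities that $S$ is high, is low, and is a ladder set, when the model is run on $S$. By Lemma 2.1, $S$ is high exactly when $I(\lambda)=S$, and low exactly when $I(\lambda)=\emptyset$. So Theorem 3.2 shows that $a$ and $b$ agree in the two models.

By Lemma 4.1 and (5), for every ordered partition $(A,D,R)$ of $N$ with $D\ne\emptyset$,
$$\mathbb P\bigl(I_{n-1}(\lambda)=A,\ D_n(\lambda)=D\bigr)=\frac{(1-q^{|D|})q^{|R|}}{1-q^n}\cdot\frac{\gamma_{|A|}\gamma_{|D|}\gamma_{|R|}}{\gamma_n}\;a(A)\,g(D)\,b(R).\tag{11}$$
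The sum of (11) over the partitions with $R=\emptyset$ is $\mathbb P(I_n(\lambda)=N)=a(N)$. In this sum the term $D=N$ equals $g(N)$, and the other terms involve $g$ only on proper subsets. By induction on the number of jobs, $g$ agrees in the two models. Hence so does (11), which determines the distribution of $D_n(\lambda)$. □

**Theorem 4.4** *For all data and all $0<\pi\le1$, on the random graph $G$,*
$$\mathbb E\bigl[z(\sigma_n)-WP\bigr]\le\Lambda n\Bigl(\tfrac12+\sqrt{\min\{n,\,2q^{-n}\}}\Bigr)\le\tfrac32\Lambda n^{3/2},$$
*where $q^{-n}=\infty$ if $\pi=1$. If all weights are positive and $\kappa=p_{\max}w_{\max}/(p_{\min}w_{\min})$, then*
$$\mathbb E\,\frac{z(\sigma_n)}{z^*}\le\mathbb E\,\frac{z(\sigma_n)}{WP}\le1+\frac{3\kappa}{\sqrt n}.$$

**Proof:** By Theorem 4.2 and Proposition 4.3, it suffices to bound $\mathbb E\,\Gamma$ in $H$. There $I_t(\lambda)$ is the union of the corresponding sets of the components. So $\Gamma$ is the sum of its values on the separate chains. By the equality case of Theorem 4.2, a chain $K$ contributes $z_K-WP_K$, the gap of $K$ viewed as an instance by itself.

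Condition on the job set of $K$, and let $\ell=|K|$. Its order is uniform, so
$$\mathbb Ez_K=\tfrac12w(K)p(K)+\tfrac12\sum_{j\in K}w_jp_j.$$
By (3), $\mathbb E[z_K-WP_K]\le\Lambda\ell/2+p(K)\,\mathbb EM$, where $M$ refers to $K$.

Formula (8) with $q=0$ shows that each $k$-subset of $K$ is a block with probability $1/\bigl(k\binom\ell k\bigr)$. Hence
$$p(K)\,\mathbb EM=\sum_{k=1}^\ell\frac{\mathbb E\max\{Z_k,0\}}k,$$
where $Z_k$ is the sum of a uniform sample, without replacement, of $k$ of the numbers $p(K)w_j-w(K)p_j$, $j\in K$.

These numbers sum to zero and have absolute value at most $\Lambda\ell$. Distinct draws have nonpositive covariance, so $\mathbb EZ_k^2\le k\Lambda^2\ell^2$. Therefore $\mathbb E\max\{Z_k,0\}=\frac12\mathbb E|Z_k|\le\frac12\Lambda\ell\sqrt k$, and $p(K)\,\mathbb EM\le\Lambda\ell^{3/2}$.

Summing over the chains and using the Cauchy–Schwarz inequality,
$$\mathbb E\,\Gamma\le\frac{\Lambda n}2+\Lambda\,\mathbb E\sum_i\ell_i^{3/2}\le\frac{\Lambda n}2+\Lambda\Bigl(n\,\mathbb E\sum_i\ell_i^2\Bigr)^{1/2}.$$
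Now use $\sum_i\ell_i^2\le n^2$ and Lemma 3.4. The last claim follows because the first expression in (2) gives $WP\ge p_{\min}w_{\min}n^2/2$. □

## 5 Consistent Schedules and the Optimal Value

A feasible schedule is *consistent* with a Sidney decomposition if it processes the blocks one after another, in their order. We first show that the worst-case factor 2 for such schedules tends to 1 on random graphs. For the denser graphs we need the following estimate.

**Lemma 5.1** *Let $0<\pi<1$ and $\beta=-\ln q$, and let $\tau=(v_1,\dots,v_n)$. On $G$,*
$$\mathbb E\max_{\sigma\text{ feasible}}|z(\sigma)-z(\tau)|\le6\Lambda n/\beta.$$

**Proof:** Condition on the numbering. For a job set $I$, let $\operatorname{inv}(I)$ count the pairs $s<t$ with $v_s\notin I$ and $v_t\in I$. Then $I$ is initial with probability $q^{\operatorname{inv}(I)}$. If $|I|=k$, then $\operatorname{inv}(I)\ge|I\setminus N_k|^2$.

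Let $r_k$ be the maximum of $|I\setminus N_k|$ over initial sets of size $k$. Bounding the maximum by a sum, and applying MacMahon's identity with parameter $\sqrt q$, we get
$$\mathbb E\,e^{\beta r_k^2/2}\le\sum_{|I|=k}q^{\operatorname{inv}(I)/2}\le\prod_{i\ge1}\frac1{1-q^{i/2}}=\exp\sum_{m\ge1}\frac1{m(e^{\beta m/2}-1)}\le e^{4/\beta}.$$
Jensen's inequality gives $\mathbb Er_k^2\le8/\beta^2$, so $\mathbb Er_k\le3/\beta$.

Let $\sigma$ be feasible, and let $U_k$ be the set of its first $k$ jobs. The total displacement of the jobs between $\tau$ and $\sigma$ is $2\sum_k|U_k\setminus N_k|\le2\sum_kr_k$. The number of pairs ordered differently by two permutations is at most their total displacement (Diaconis and Graham 1977). Each such pair changes the cost by $|p_iw_j-p_jw_i|\le\Lambda$. □

**Theorem 5.2** *Let $z^{\max}$ be the largest cost of a schedule consistent with a finest Sidney decomposition of $G$. For all data, all $0<\pi\le1$ and all $n\ge2$,*
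$$\mathbb E[z^{\max}-WP]\le26\Lambda n^2/\ln n.$$
*If all weights are positive, then $\mathbb E[z^{\max}/z^*]\le1+52\kappa/\ln n$.*

**Proof:** CASE 1: $q^{-n}\le\sqrt n$. Each job is completed by the end of its block, and the finest decomposition refines $\mathcal B$. So
$$z^{\max}-WP\le\frac12\sum_iw(J_i)p(J_i)\le\frac\Lambda2\sum_{B\in\mathcal B}|B|^2.$$
By Corollary 3.3 and Lemma 3.4, the mean is at most $\Lambda n^{3/2}$.

CASE 2: $q^{-n}>\sqrt n$. If $\pi<1$, then $\beta>\ln n/(2n)$, and Lemma 5.1 gives $\mathbb E[z^{\max}-z(\sigma_n)]\le24\Lambda n^2/\ln n$. If $\pi=1$, this difference is zero. Theorem 4.4 adds at most $\frac32\Lambda n^{3/2}$.

In both cases the first bound follows from $\ln n\le\sqrt n$. The second follows from $z^*\ge WP\ge p_{\min}w_{\min}n^2/2$. □

No algorithm can improve the exponent of Theorem 4.4 when it is measured against $WP$, even at a fixed density.

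**Proposition 5.3** *Let $n$ be even and all $p_j=1$. Let half the weights be 1 and half be 2. If $\pi\sqrt n\to\infty$, then $\mathbb E[z^*-WP]=\Theta(n^{3/2})$ on $G$.*

**Proof:** We have $\mathbb Ez(\tau)\ge w(N)p(N)/2$. Lemma 5.1 and $\beta\ge\pi$ give $\mathbb Ez^*\ge w(N)p(N)/2-12n/\pi$, which also holds for $\pi=1$. By (3),
$$\mathbb E[z^*-WP]\ge\tfrac n2\,\mathbb EM-12n/\pi.$$
The set $N_{n/2}$ is initial, and $f_{\rho(N)}(N_{n/2})$ is a centered hypergeometric variable with variance of order $n$. Its central limit theorem gives $\mathbb EM=\Omega(\sqrt n)$. The upper bound is Theorem 4.4. □

Finally, the product formula gives the optimal value of large sparse instances explicitly.

**Theorem 5.4** *Let the pairs $(p_j,w_j)$ be drawn independently from a fixed bounded distribution, independently of the graph, and let $\pi n\to d\in(0,\infty)$. Let $X$ have the logarithmic distribution*
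$$\mathbb P(X=m)=\frac{(1-e^{-d})^m}{dm},\qquad m=1,2,\dots$$
*Let $(\bar p,\bar w)$ be the average of $X$ independent jobs, and let $(\bar p',\bar w')$ be an independent copy. Then, in probability,*
$$\frac{z^*}{n^2}\longrightarrow\frac12\,\mathbb E\min\{\bar p\,\bar w',\ \bar p'\,\bar w\}.$$

**Proof:** Theorem 4.4 gives $\mathbb E[z^*-WP]=O(n)$, so it suffices to treat $WP$. Let $(\bar p_j,\bar w_j)$ be the average of the jobs in the block of $\mathcal B$ containing $j$. By (2),
$$WP=\frac12\sum_{i,j\in N}\min\{\bar p_i\bar w_j,\ \bar p_j\bar w_i\}.$$
Fix $m_1,\dots,m_r$ with sum $m$. By (8), $r$ given jobs lie in distinct blocks of these sizes with probability
$$\frac{(n-r)!}{n!}\cdot\frac{u_n}{u_{n-m}}\prod_{i=1}^r\frac1{1-q^{m_i}}\longrightarrow\prod_{i=1}^r\mathbb P(X=m_i).$$
These limits sum to 1. By (7), the partition $\mathcal B$ is independent of the data. So the block averages of $r$ given jobs converge in distribution to $r$ independent copies of $(\bar p,\bar w)$. The case $r=2$ gives the limit of the mean of $WP/n^2$, and the case $r=4$ shows that its variance tends to zero. □

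## 6 Comparison with computational results

This section is an informal check against published data, and no proof depends on it. MQW report the average size of the largest piece over eight instances, two for each $\pi\in\{0.02,0.04,0.06,0.08\}$. For these densities and large $n$, the last missing link of $H$ has mean position about 222, 93, 55 and 37, with average 102. Section 3 therefore suggests a largest block of about $0.6243\,(n-102)$ jobs.

| $n$ | 500 | 1000 | 1500 | 2000 |
|---|---|---|---|---|
| predicted mean | 249 | 561 | 873 | 1185 |
| approximate standard error for eight instances | 30 | 60 | 95 | 130 |
| reported by MQW (instances 3–10) | 248.5 | 618.6 | 991.9 | 1027.1 |

*Table 1: Size of the largest piece*

The agreement is within sampling error. We omit $n=100$, where these densities are near or below the threshold.

Two features of the experiments are not covered by Theorem 3.6. Their integer data allow ties, so the finest decomposition may be strictly finer than $\mathcal B$. Their code also applies series decompositions, which cut the densest instances into much smaller pieces. Neither feature weakens their lower bounds. Theorem 4.4 thus shows that the expected relative error of those bounds is $O(n^{-1/2})$ at every density.
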